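# Policy Change Threshold Points: A Short Proof of Invariance and a Corrected Count

Claude

*Autonomous unpublished manuscript*

## 1 Abstract

An agent that is unsure of a reward can ask its operator, and it can value the question by tracing how its optimal policy depends on the answer. The answers at which the policy must change are the threshold points of [1]. The main result of [1] has two parts: threshold points do not depend on which optimal policies are chosen, and in an acyclic domain their number is at most the number of ancestors of the queried state.

This paper gives a short proof of the first part under weaker assumptions. **The second part cannot be proved at full strength, because it is false.** Under all the assumptions of [1], a state with $2n-1$ ancestors can have $2^n-1$ threshold points. We prove a sharp bound in its place. We also give a short proof of the claimed bound under an added hypothesis, which holds in every tree.

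## 2 Background and Related Work

We work in a finite acyclic Markov Decision Process (MDP) with $S$ states, current state $s$, and discount $\gamma\in(0,1]$. Terminal states have no actions and have value zero. Taking action $a$ in state $x$ earns $R(x,a)$, and entering state $y$ earns $R(y)$. The reward of the query state $q$ is the operator's response, $R(q)=o$. All other rewards are held at their means.

The values of a deterministic policy $\pi$ are given, for every real $o$, by

$$Q^\pi_o(x,a)=R(x,a)+\sum_y \Pr(y\mid x,a)\big(R(y)+\gamma V^\pi_o(y)\big),\qquad V^\pi_o(x)=Q^\pi_o(x,\pi(x)). \tag{2.1}$$

The optimal values obey the same recursion with $V^*_o(x)=\max_a Q^*_o(x,a)$. Induction from the terminal states gives the two standard facts that we need.

1. $V^\pi_o(x)$ and $Q^\pi_o(x,a)$ are affine in $o$. The slope $p^\pi(x,a)$ of the latter is the discounted probability of entering $q$ by taking $a$ in $x$ and then following $\pi$.
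2. $V^\pi_o\le V^*_o$, with equality at all states exactly when $\pi$ maximizes $Q^*_o$ at every nonterminal state.

As in [1], a policy is *optimal at* $o$ if it attains $V^*_o$ at $s$ and at all states reachable from $s$. Other states play no role, so we assume there are none. Section 3.4 treats optimality at $s$ alone.

An *ancestor* is a state from which $q$ can be entered, in one or more steps, with positive probability. There are $N$ ancestors. At any other state the values do not depend on $o$.

### 2.1 Summary of the Original Results

Threshold points are defined in [1] by a sweep. Start at the prior mean $r_0\in[r_{\min},r_{\max}]$ with a policy $\pi_0$ that is optimal there, and raise $o$ to $r_{\max}$. Whenever the policy in hand is optimal at $t$ but not just above $t$, record $t$ and switch to any policy that is optimal just above $t$. Then sweep down to $r_{\min}$ in the same way, starting again from $r_0$ and $\pi_0$.

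The recorded locations are the *threshold points*. Their number is $T$, and $T_{avg}$ is the average of $T$ over the $S$ possible query states.

Six assumptions are made in [1]:

- (A) Queries concern the reward for entering a state.
- (B) Responses are exact.
- (C) The MDP is acyclic.
- (D) The range $[r_{\min},r_{\max}]$ is known.
- (E) No state has more than two successors.
- (F) No state has more than two actions.

Two theorems are then stated under A–E, with arguments that also use F.

- **Invariance** (Theorem 3.1 of [1]). The threshold points do not depend on the policies chosen during the sweep.
- **Counting** (Theorem 3.2 of [1]). $T\le N$ and $T_{avg}\le (S+1)/2$.

Their purpose is to evaluate the Expected Myopic Gain of [2] without sampling. We know of no later proof or correction of either statement.

### 2.2 Related Work

Our proof of invariance views an optimal value as an upper envelope of lines. This idea is classical in parametric linear programming [3] and in partially observable control [4]. The hypothesis of section 3.3 is a single crossing condition, of the same kind as Whittle's indexability [5].

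The ingredients of our counterexample also have precedents. Etessami et al. [6] show that the tradeoff curve for two reachability objectives in an $n$-state MDP can have $n^{\Omega(\log n)}$ vertices, which already makes a linear bound doubtful. Melekopoglou and Condon [7] use linked chains of choice states and averaging states to make policy improvement take exponential time.

The closest construction is the minimum-and-sum recursion of Allamigeon et al. [8]. Kaul and Végh [9] adapt it to MDPs to obtain lower bounds for interior point methods, and they analyze it by repeatedly folding a difference, much as in Lemma 3.1 below. Telgarsky [10] uses the same folding for neural networks. What we supply is a version that satisfies A–F and attains the largest possible number of threshold points for its number of choices.

## 3 Policy Change Threshold Points

Give each policy one line, and take the upper envelope of these lines:

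$$L_\pi(o)=\sum_x V^\pi_o(x),\qquad F(o)=\max_\pi L_\pi(o). \tag{3.1}$$

There are finitely many policies, so $F$ is convex and piecewise linear. A *corner* is a point where its slope changes. By fact 2, $F(o)=\sum_x V^*_o(x)$, and

$$\pi \text{ is optimal at } o \iff L_\pi(o)=F(o). \tag{3.2}$$

Each piece of $F$ lies on some $L_\pi$, so the sweep always has a policy to switch to.

### 3.1 Threshold points are the corners of one function

The function $F$ is defined without reference to the sweep. Invariance therefore follows from the next theorem, which needs neither E nor F.

**Theorem 3.1:** With assumptions A–D, every sweep records exactly the corners of $F$ in $[r_{\min},r_{\max}]$.

**Proof:** For any $\pi$, the function $F-L_\pi$ is nonnegative and convex, and it has the same corners as $F$. By (3.2), $\pi$ is optimal exactly on its zero set, which is a closed interval or empty. No corner lies in the interior of this interval. Each finite endpoint is a corner, since a nonnegative function that is affine around one of its zeros vanishes around it.

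Thus a policy can stop being optimal only at a corner, and no policy is optimal on both sides of one. The sweep therefore records every corner it meets and nothing else. This includes $r_0$ when it is a corner, since $\pi_0$ then fails on at least one side. ∎

### 3.2 The number of threshold points can be exponential

Counting threshold points now means counting corners. Let $D\le N$ be the number of ancestors that have two actions.

**Theorem 3.2:** With assumptions A–F,

$$T\le 2^D-1.$$

For every $n\ge1$ and every discount, equality holds in an MDP $M_n$ that satisfies A–F and has

$$D=n,\qquad N=2n-1,\qquad S=2n+1.$$

**Proof:** The slope of $L_\pi$ depends only on the actions of $\pi$ at ancestors, so it takes at most $2^D$ values. The pieces of a convex function have distinct slopes. Hence $F$ has at most $2^D-1$ corners.

The states of $M_n$ are $x_0,\dots,x_n$ and $y_0,\dots,y_{n-1}$. The current state is $x_n$, the query state is $x_0$, and the reward range is $[-1,1]$. There are no action rewards. Put $c=\gamma/4$.

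- The states $x_0$ and $y_0$ are terminal, with rewards $o$ and $0$.
- For $k\ge1$, the state $x_k$ has reward $0$ and two actions. One moves to $x_{k-1}$ and the other moves to $y_{k-1}$.
- For $k\ge1$, the state $y_k$ has reward $c^k$ and one action. It moves to $x_{k-1}$ or $y_{k-1}$ with probability $1/2$ each.

Assumptions A–F hold, and the ancestors are the $2n-1$ nonterminal states. For $0\le k<n$, the two actions at $x_{k+1}$ have optimal values

$$u_k=R(x_k)+\gamma V^*_o(x_k),\qquad v_k=R(y_k)+\gamma V^*_o(y_k).$$

The following lemma tells us which is larger.

**Lemma 3.1:** Let $\tau(z)=2|z|-1$, and let $\tau^k$ be its $k$-th iterate. Then $u_k-v_k=c^k\,\tau^k(o)$.

**Proof:** We have $u_0-v_0=o$. For the inductive step,

$$
\begin{aligned}
u_{k+1}-v_{k+1}&=\gamma\max(u_k,v_k)-\gamma\,\frac{u_k+v_k}{2}-c^{k+1}\\
&=2c\,|u_k-v_k|-c^{k+1}\\
&=c^{k+1}\big(2|\tau^k(o)|-1\big). \qquad ∎
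\end{aligned}
$$

We return to the theorem. The map $\tau$ sends each half of $[-1,1]$ affinely onto $[-1,1]$. By induction, if $[-1,1]$ is cut into $2^k$ equal intervals, then $\tau^k$ sends each of them affinely onto $[-1,1]$. So $\tau^k$ changes sign at their $2^k$ midpoints.

By the lemma, the unique optimal action at $x_{k+1}$ differs on the two sides of each such midpoint, which is therefore a threshold point. A midpoint at one level is an endpoint at all later levels, so no point is counted twice. Hence

$$T\ge 1+2+\dots+2^{n-1}=2^n-1. \qquad ∎$$

**Both inequalities of the counting theorem of [1] fail.** In $M_3$ we have $T=7$ and $N=5$, so even counting $q$ as its own ancestor would not help. In $M_7$, the query $x_0$ alone gives

$$T_{avg}\ge \frac{127}{15}>8=\frac{S+1}{2}.$$

### 3.3 The linear bound holds when preferences cross once

Call an ancestor $x$ with two actions *single crossing* if its actions can be named $f$ and $d$ so that the inequality

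$$Q^*_o(x,f)\ge Q^*_o(x,d), \tag{3.3}$$

once true, stays true as $o$ increases.

**Theorem 3.3:** Assume A–D and F. If every ancestor with two actions is single crossing, then

$$T\le D\le N.$$

If this hypothesis holds for every query state, then

$$T_{avg}\le\frac{S-1}{2}.$$

**Proof:** At each ancestor with two actions, let $\pi_o$ take $f$ exactly when (3.3) holds. At every other nonterminal state, fix one action that is optimal for all $o$. Then $\pi_o$ is optimal at $o$. The set of ancestors taking $f$ only grows with $o$, so at most $D+1$ different policies occur. Hence $F$ is the maximum of at most $D+1$ lines and has at most $D$ corners.

By acyclicity, each unordered pair of states contributes at most one ancestor relation. Summing $T\le N$ over all queries therefore gives at most $S(S-1)/2$. ∎

The hypothesis can often be checked without knowing the rewards.

**Corollary 3.1:** Assume A–D and F. The single crossing hypothesis holds, and so $T\le N$, in each of the following cases.

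- (a) The actions at each two-action ancestor can be named so that $p^\pi(x,f)\ge p^\pi(x,d)$ for all $\pi$.
- (b) Each ancestor has just one successor that is $q$ or an ancestor. This covers every query in a tree.
- (c) All transitions are deterministic and $\gamma=1$.

**Proof:** It suffices to name the actions so that the continuous function $G(o)=Q^*_o(x,f)-Q^*_o(x,d)$ is nondecreasing.

(a) On each piece of $F$ some one policy $\pi$ is optimal. There $G$ has slope $p^\pi(x,f)-p^\pi(x,d)\ge0$.

(b) Let $y$ be that successor of $x$. By (2.1), $p^\pi(x,a)$ is $\Pr(y\mid x,a)$ times a nonnegative number independent of $a$. Choose $f$ to maximize $\Pr(y\mid x,a)$ and apply (a).

(c) The function $Q^*_o(x,a)=\max_\pi Q^\pi_o(x,a)$ is a maximum of lines of slope $0$ or $1$. Its slope is therefore $0$ below some $b_a\in[-\infty,\infty]$ and $1$ above it. Name the actions so that $b_f\le b_d$. ∎

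The bound $T\le N$ is attained in trees. Take $\gamma=1$, $q=x_0$, $s=x_N$, and the range $[0,N+1]$. For $1\le k\le N$, give $x_k$ reward $0$ and a choice between moving to $x_{k-1}$ and moving to a terminal state of reward $k$. With $x_0$ terminal, $x_k$ switches at $o=k$.

### 3.4 Optimality at the current state alone does not rescue the bound

Only the value of $s$ enters the gain, so one might require policies to be optimal only at $s$. In that case keep just the term $x=s$ in (3.1). The proof of Theorem 3.1 is unchanged, and the threshold points become the corners of $V^*_o(s)$. A corner of one convex summand is a corner of the sum, so all our upper bounds remain valid.

The counting theorem of [1] remains false. In $M_n$,

$$V^*_o(s)=\tfrac12(u_{n-1}+v_{n-1})+\tfrac12\,c^{n-1}\,|\tau^{n-1}(o)|.$$

The first term is convex, and the slope of the second jumps upward at each of the $2^{n-1}$ zeros of $\tau^{n-1}$. Hence $T\ge2^{n-1}$. For $n=9$ this gives $T\ge256>17=N$ and $T_{avg}\ge256/19>10=(S+1)/2$.

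## 4 Comparing the envelope and favoring arguments

The invariance proof in [1] first argues that policies optimal between consecutive threshold points reach $q$ with equal probability. It does so by comparing the growth of two action values near a threshold point, and it then compares the threshold points of different policies. Theorem 3.1 needs no such lemma, no probabilities and no comparison of actions. It also identifies the threshold points and shows that there are finitely many.

The counting argument in [1] says that a state *favors* $q$ when it takes the action more likely to lead there. It relies on the claim that a favoring state keeps favoring $q$ as $o$ increases. Figure 4.1 shows where this fails.

| $4o$ lies in | $(-4,-3)$ | $(-3,-2)$ | $(-2,-1)$ | $(-1,0)$ | $(0,1)$ | $(1,2)$ | $(2,3)$ | $(3,4)$ |
|---|---|---|---|---|---|---|---|---|
| $x_1$ moves to | $y_0$ | $y_0$ | $y_0$ | $y_0$ | $x_0$ | $x_0$ | $x_0$ | $x_0$ |
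| $x_2$ moves to | $x_1$ | $x_1$ | $y_1$ | $y_1$ | $y_1$ | $y_1$ | $x_1$ | $x_1$ |
| $x_3$ moves to | $x_2$ | $y_2$ | $y_2$ | $x_2$ | $x_2$ | $y_2$ | $y_2$ | $x_2$ |

*Figure 4.1: The optimal policies of $M_3$. Each of the eight policies is uniquely optimal on one interval.*

Take $\gamma=1$ and consider $x_2$. Moving to $y_1$ reaches $q$ with probability $1/2$. Moving to $x_1$ reaches $q$ with probability $0$ when $o<0$ and with probability $1$ when $o>0$. So $x_2$ starts to favor $q$ at $o=-1/2$. It stops at $o=0$ without changing its own action, because $x_1$ has switched. At $o=1/2$ it switches a second time.

Which action favors $q$ can thus depend on choices made further along. Corollary 3.1(a) is the assumption that rules this out.

The experiment in [1] uses a tree, so the linear bound does apply to it. The estimate in [1] that 500 samples per query can be cheaper only from 999 states onward does not extend to all acyclic domains. The domain $M_{14}$ has 29 states and $T_{avg}\ge16383/29>500$.

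## 5 Conclusion

Threshold points are the corners of one convex function, and this proves the invariance theorem of [1] at full strength. The counting theorem of [1] is false as stated. Under assumptions A–F the sharp bound is $2^D-1$, where $D$ counts the ancestors that have a choice. The claimed linear bounds hold when preferences cross once, which includes trees and undiscounted deterministic domains.

## 6 Future Work

Our bound is exact in terms of $D$ but not in terms of $N$. For odd $N$, Theorem 3.2 places the largest possible $T$ under A–F between $2^{(N+1)/2}-1$ and $2^N-1$, and we have not determined it. It would also be useful to characterize the transition graphs on which $T\le N$ holds for all rewards and probabilities.
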